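# RANDOM EMBEDDINGS OF HIGH-RANK MANIFOLDS REMOVE NEURAL HARDNESS FOR SMOOTH LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is learning hard on a typical manifold of exponential volume? Recent work built a coded curve of reach $\Theta(\sqrt n)$ on which shallow ReLU networks need exponentially many statistical queries, although the labels barely vary along the curve.

We show that this hardness disappears under a random embedding. Take any closed manifold of fixed dimension $d$ and constant reach in a unit sphere, with a bounded density, and map it to $\mathbb R^n$ by a Gaussian matrix. Suppose no direction carries more than a $1/N$ fraction of its second moment. With high probability, the following holds for every bounded label law whose conditional mean has Dirichlet energy at most $L^2$ along the manifold. Regression on polynomials of degree $O(k)$ comes within squared error $\epsilon$ of the best member of any given class of pseudo-dimension at most $N/n^{O(k)}$. This covers ReLU networks of any depth with arbitrary real weights. Here $k=L^2/\epsilon^2$ for curves, $k=L^2\log(1/\epsilon)/\epsilon$ for surfaces, and $k=L^2/\epsilon$ for $d\ge3$.

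For manifolds with sparse local coordinates, including the normalized curve behind the hard instance, the image has reach $\Theta(\sqrt n)$. Under the same smoothness assumption, networks with $s$ neurons are then agnostically learnable in time $\mathrm{poly}(s)\,n^{O(k)}$, even at exponential volume. For fixed $L$, small fixed $\epsilon$, and large polynomial $N$, we prove a matching $n^{\Omega(k)}$ statistical-query lower bound in all three regimes.

## 1 INTRODUCTION

The manifold hypothesis is meant to explain why learning from high-dimensional data is feasible. Its computational theory mostly says the opposite. Kiani et al. (2024) learn neural networks by interpolation when polynomially many samples cover the manifold. Without a volume bound, they prove exponential hardness on curves of reach $O(n^\alpha)$, $\alpha<1/2$. Dewasurendra (n.d.) extends the hardness to the largest possible order, $\Theta(\sqrt n)$, by mapping a sparse abstract curve into the cube with a small-bias code.

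That construction also defeats the usual companion of the manifold hypothesis, namely that labels vary slowly along the manifold. Its targets are constant on all but an exponentially small fraction of the pieces of the curve, and they have polynomial slope on the rest. Their Dirichlet energy is exponentially small. Thus dimension one, critical reach, and smooth labels together do not make learning easy.

The code, however, is a very special embedding. We ask what happens for a typical one, and replace the code by a Gaussian matrix. The reach is still $\Theta(\sqrt n)$ and the length is still exponential. Polynomially many samples still fall far from one another, so interpolation is useless. Nevertheless, for labels of bounded energy and any fixed accuracy, polynomial-size networks of every depth become agnostically learnable in polynomial time.

The result holds for every abstract manifold in a unit sphere that has fixed dimension, constant reach, and large effective rank. The labels may be chosen after the embedding and need not come from a network. We assume no smoothness of the networks with which the learner competes, and no regularity of the labels off the manifold.

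The mechanism is a separation of frequencies. Split a network into its low-degree Gaussian projection $q$ and a residual $u$. A class of small capacity cannot adapt to the random matrix. On two nearby points of the manifold, each of its members therefore behaves as it would on two correlated Gaussian vectors. Hence the residual oscillates rapidly *along the manifold*. A slowly varying label is almost orthogonal to it, so discarding $u$ costs little. For degree $k$ and energy $L^2$, the cost is controlled by

$$\mathbb E\,|\langle Z_0,Z_T\rangle|^k, \tag{1}$$

where $Z_t$ is Brownian motion on the abstract manifold and $T$ is an exponential time of mean $1/L^2$. Low curvature forces this motion to spread. The time it spends near its starting point has a different order in dimensions one, two, and at least three, which produces three rates.

**Contributions.** Throughout, dimension and reach are fixed, the density is bounded, the embedding is Gaussian, and the labels are bounded and smooth along the manifold.

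1. Low-degree polynomials nearly match every class whose pseudo-dimension is a polynomial factor below the effective rank (Theorem 1). This gives an agnostic learner for networks of any depth (Theorem 2). Both results allow a coordinatewise activation after the Gaussian matrix.
2. On sparse manifolds in at most $e^{cn}$ coordinates, the image has critical reach and the running time does not depend on the volume (Corollary 3).
3. For binary labels, even a computationally unbounded learner that does not know the embedding needs nearly as many examples as the effective rank to improve noticeably on low-degree polynomials (Corollary 4).
4. For fixed smoothness and small fixed error, the exponent is optimal up to a constant factor for statistical queries, on every manifold of large enough effective rank (Theorem 5).

## 2 RELATED WORK

**Learning under the manifold hypothesis.** The closest works are Kiani et al. (2024) and Dewasurendra (n.d.). From the latter we take the view of a data manifold as a linear image of an abstract one, and the argument that an isometry on sparse vectors preserves reach. Dirichlet energy is a standard measure of label smoothness on a manifold (Belkin & Niyogi, 2004). Buchanan et al. (2021) analyze gradient descent for classifying curves. To our knowledge, no earlier learner competes with all polynomial-size networks on manifolds of exponential volume while assuming only intrinsic smoothness of the labels.

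Table 1: Learning networks on manifolds of fixed dimension. In the last row the labels are smooth along the manifold, and $k$ depends only on the smoothness, the accuracy, and the dimension.

| Result | Manifold | Volume | Guarantee |
|---|---|---|---|
| Kiani et al. (2024) | covered by samples | polynomial | polynomial time |
| Kiani et al. (2024) | worst case, reach $O(n^\alpha)$, $\alpha<1/2$ | superpolynomial | SQ hard |
| Dewasurendra (n.d.) | coded sparse curve, reach $\Theta(\sqrt n)$ | exponential | $e^{\Omega(n)}$ SQ, even with smooth labels |
| This paper | Gaussian image of a sparse manifold, reach $\Theta(\sqrt n)$ | exponential | agnostic, SQ complexity $n^{\Theta(k)}$ |

**Random manifolds and projections.** Lahiri et al. (2016) study the geometry of manifolds whose coordinates are independent Gaussian processes. Goldt et al. (2020) analyze two-layer training on data produced by one generative layer. Most projections of a well-spread distribution look Gaussian (Diaconis & Freedman, 1984; Dasgupta et al., 2006; Dümbgen & Zerial, 2011). Lemma 7 is a version of this known effect for pairs of points, which we prove in the form we need.

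**Low-degree learning.** Polynomial regression learns classes that have low-degree approximations (Linial et al., 1993). Under Gaussian inputs this includes classes of bounded surface area (Klivans et al., 2008; Pesenti et al., 2026), and the method is essentially optimal among SQ algorithms (Diakonikolas et al., 2021). Lange et al. (2026) treat Lipschitz classes. Smoothed agnostic learning competes with the best predictor on perturbed inputs (Chandrasekaran et al., 2024; Diakonikolas & Kane, 2026). In those settings the ambient regularity belongs to the class or to the benchmark. Our classes need not have low-degree approximations, and our benchmark is the unperturbed optimum.

## 3 SETTING AND MAIN RESULTS

Let $\Gamma$ be a closed smooth $d$-dimensional submanifold of $\mathbb R^K$, contained in the unit sphere, with $\operatorname{reach}(\Gamma)\ge r$. Let $V$ be its volume and $\mu$ its normalized volume measure. Its *effective rank* is

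$$N=\Big\|\int zz^\top d\mu(z)\Big\|_{\rm op}^{-1}.$$

Fix a probability measure $\nu=w\mu$ with $0\le w\le\kappa$, and a measurable activation $\sigma:\mathbb R\to\mathbb R$ of at most linear growth. Let $n\ge2$, and let $W\in\mathbb R^{n\times K}$ have independent standard Gaussian entries. The matrix is drawn once. Inputs are

$$X=\sigma(WZ),\qquad Z\sim\nu,$$

where $\sigma$ acts coordinatewise. The main case is $\sigma=\mathrm{id}$.

A *label law* is a conditional distribution of $Y\in[-1,1]$ given $Z$. It may depend on $W$. For $L\ge1$, it is *$L$-smooth* if $y(z)=\mathbb E[Y\mid Z=z]$ belongs to $H^1(\Gamma)$ and

$$\int|\nabla y|^2d\mu\le L^2 .$$

Write $\operatorname{err}(h)=\mathbb E(h(X)-Y)^2$, with $W$ fixed. Let $\operatorname{opt}_s$ be the infimum of this error over feedforward ReLU networks with at most $s$ neurons, any depth, and arbitrary real weights. Function classes are assumed pointwise measurable, as networks and finite classes are. Running time counts arithmetic operations. A statistical query (SQ) of tolerance $\tau$ returns the mean of a chosen function $\phi(X,Y)\in[-1,1]$ up to error $\tau$.

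For $0<v\le1$ and $0<\epsilon\le1/2$, define

$$\psi_d(v)=\begin{cases}\sqrt v,&d=1,\\ v\log(e/v),&d=2,\\ v,&d\ge3,\end{cases}
\qquad
k_d(L,\epsilon)=\begin{cases}L^2/\epsilon^2,&d=1,\\ L^2\log(1/\epsilon)/\epsilon,&d=2,\\ L^2/\epsilon,&d\ge3.\end{cases}$$

If $\sigma=\mathrm{id}$, let $\mathcal P_k$ be the polynomials of degree at most $k$. Otherwise, let it be the span of the monomials that involve at most $k$ variables, each with exponent at most $D$. The integer $D=D(\sigma,k)$ is fixed in Lemma 6.

Constants $c,C>0$ depend only on $d,r,\kappa$ and may change between occurrences. The letter $A$ denotes a constant that may also depend on $\sigma$ and $k$. For $\sigma=\mathrm{id}$ we have $A\le C^k$, so it is absorbed in $n^{Ck}$.

**Theorem 1** (Polynomials match every small class)**.** *Let $k\ge2L^2$ be an integer. Let $\mathcal H$ be a fixed class of functions $\mathbb R^n\to[-1,1]$ of pseudo-dimension at most $p$, where $p\ge1$ and $N\ge An^{Ck}p$. With probability at least $1-1/n$ over $W$, every $L$-smooth label law satisfies*

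$$\inf_{q\in\mathcal P_k}\operatorname{err}(q)\le\inf_{h\in\mathcal H}\operatorname{err}(h)+C\psi_d(L^2/k).$$

In the next three statements, $k=\lceil C_0k_d(L,\epsilon)\rceil$, where $C_0=C_0(d,r,\kappa)$ makes the last term at most $\epsilon/2$.

**Theorem 2** (Agnostic learning at any depth)**.** *Suppose $N\ge As^3n^{Ck}$. With probability at least $1-2/n$ over $W$, for every $L$-smooth label law, clipped least squares on $\mathcal P_k$ uses $An^{Ck}$ examples and time and returns $\widehat h$ with*

$$\mathbb E\operatorname{err}(\widehat h)\le\operatorname{opt}_s+\epsilon .$$

*The learner does not know $\Gamma$, $\nu$, or $W$. For $\sigma=\mathrm{id}$, the same error is attainable with $n^{Ck}$ statistical queries of tolerance $n^{-Ck}$.*

Call $\Gamma$ *$b$-sparse* if each point has at most $b$ nonzero coordinates and each coordinate is nonzero on a set of volume at most $b$.

**Corollary 3** (Critical reach, any volume)**.** *Let $\sigma=\mathrm{id}$, let $\Gamma$ be $b$-sparse, and allow constants to depend on $b$. Suppose $K\le e^{cn}$. With probability at least $1-C/n$ over $W$:*

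1. *$W\Gamma$ is an embedded manifold in the ball of radius $2\sqrt n$, and $c\sqrt n\le\operatorname{reach}(W\Gamma)\le2\sqrt n$.*
2. *A learner that does not know $\Gamma$, $V$, $\nu$, or $W$ achieves $\mathbb E\operatorname{err}(\widehat h)\le\operatorname{opt}_s+\epsilon$ for every $L$-smooth label law, in time $\mathrm{poly}(s)\,n^{Ck}$.*

**Corollary 4** (No learner does much better)**.** *Fix any learner, possibly randomized and computationally unbounded, that uses $m\le N/(An^{Ck})$ examples. It may know $\Gamma$, $\nu$, and $\sigma$, but not $W$. With probability at least $1-1/n$ over $W$, for every $L$-smooth law with labels in $\{\pm1\}$, its expected error is at least $\inf_{q\in\mathcal P_k}\operatorname{err}(q)-\epsilon$.*

**Theorem 5** (The exponent is optimal)**.** *Let $\sigma=\mathrm{id}$ and $\nu=\mu$. Fix $L\ge1$ and $0<\epsilon\le c$, and put $k_*=k_d(L,\epsilon)$. There are $s_0,n_0$, depending only on $d,r,L,\epsilon$, such that the following holds with probability at least $0.99$ over $W$ whenever $n\ge n_0$ and $N\ge n^{Ck_*}$. Suppose that, for every $L$-smooth law with labels in $\{\pm1\}$, an SQ learner has expected error within $\epsilon$ of the best one-hidden-layer ReLU network of width $s_0$. Then it needs at least*

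$$\tau^2n^{ck_*}$$

*queries of tolerance $\tau$, even if it knows $\Gamma$ and $W$.*

We use three standard consequences of positive reach (Federer, 1959; Niyogi et al., 2008). The second fundamental form has norm at most $1/r$. Points at Euclidean distance $\delta\le r/2$ have geodesic distance at most $2\delta$. Finally,

$$c\delta^d\le\operatorname{vol}(\Gamma\cap B(z,\delta))\le C\delta^d\qquad(z\in\Gamma,\ \delta\le r/4), \tag{2}$$

where the upper bound follows from the first two facts by volume comparison.

## 4 A RANDOM MANIFOLD SEEN BY A SMALL CLASS

Let $G$ be a standard Gaussian vector in $\mathbb R^n$. For $f:\mathbb R^n\to\mathbb R$, write

$$\|f\|^2=\mathbb E f(\sigma(G))^2,\qquad \bar f(z)=f(\sigma(Wz)).$$

Orthogonality of functions on $\mathbb R^n$ refers to this norm. For $\rho$-correlated standard Gaussian vectors $G,G'$, put

$$S_\rho(f,f')=\mathbb E\,f(\sigma(G))f'(\sigma(G')).$$

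For fixed unit vectors $z,z'$, the mean of $\bar f(z)\bar f'(z')$ over $W$ is $S_{\langle z,z'\rangle}(f,f')$.

**Lemma 6** (Residuals decorrelate)**.** *There is a choice of $D(\sigma,k)$ for which the following hold.*

1. *$\mathcal P_k$ is spanned by at most $An^k$ monomials. It has an orthonormal basis $\Phi=(\Phi_j)$ such that $B=1+(\sum_j\Phi_j^2)^{1/2}$ satisfies $\mathbb E B(\sigma(G))^4\le An^{2k}$.*
2. *If $u\perp\mathcal P_k$, then $S_\rho(u,u)\le(|\rho|^k+1/k)\|u\|^2$ for all $\rho\in[-1,1]$.*

For $\sigma=\mathrm{id}$, take the Hermite basis. Hypercontractivity gives $\mathbb E\Phi_j^4\le9^k$, which proves the first part. Mehler's formula $S_\rho(u,u)=\sum_j\rho^j\|u_j\|^2$, where $u_j$ is the Hermite component of degree $j$, proves the second. Appendix A treats other activations.

The next lemma says that one draw of $W$ reproduces these correlations for a whole class at once. Let $\Pi_{z,z'}$ be the orthogonal projection onto $\operatorname{span}\{z,z'\}$.

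**Lemma 7** (Pair transfer)**.** *Let $\lambda$ be a fixed law on pairs of unit vectors with $\|\mathbb E_\lambda\Pi_{z,z'}\|_{\rm op}\le1/N_0$. Let $\mathcal H$ be a $[-1,1]$-valued class of pseudo-dimension at most $p$, where $1\le p\le N_0$. Put $\mathcal U=\{h+q:h\in\mathcal H,\ q\in\mathcal P_k,\ \|q\|\le1\}$ and*

$$\zeta_\lambda=\sup_{f,f'\in\mathcal U}\Big|\mathbb E_\lambda\big[\bar f(z)\bar f'(z')-S_{\langle z,z'\rangle}(f,f')\big]\Big|.$$

*Then $\mathbb E_W\zeta_\lambda\le An^{2k}(p/N_0)^{1/6}$. This remains true if $\mathcal H$ depends on the restriction of $W$ to a fixed subspace of dimension at most $p$.*

Appendix B proves this by coupling a sample of pairs with independent Gaussian pairs.

## 5 LOW CURVATURE SEPARATES THE FREQUENCIES

Let $\Delta$ be the Laplace–Beltrami operator of $\Gamma$, and let $P_t=e^{t\Delta}$. The following bound uses the computation behind the monotonicity formula of Huisken (1990). It does not involve $K$ or $V$.

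**Lemma 8** (Heat spreads)**.** *For $a\in\mathbb R^K$, $z\in\Gamma$, and $s,t>0$,*

$$P_t\big[e^{-|\cdot-a|^2/4s}\big](z)\le C\Big(\frac{s}{s+\min(t,1)}\Big)^{d/2},\qquad P_t\big[|\cdot-z|^2\big](z)\le Ct .$$

*Proof.* The mean curvature vector $H$ is normal to $\Gamma$, and $|H|\le d/r$. Split $x=z-a$ into tangent and normal parts $x^\top$ and $x^\perp$. Then $\Delta|x|^2=2d+2\langle x^\perp,H\rangle$ and $\nabla|x|^2=2x^\top$. Hence $g_s=s^{-d/2}e^{-|x|^2/4s}$ satisfies

$$(\partial_s-\Delta)g_s=\Big(\frac{|x^\perp|^2}{4s^2}+\frac{\langle x^\perp,H\rangle}{2s}\Big)g_s\ge-\frac{d^2}{4r^2}\,g_s .$$

The maximum principle gives $P_tg_s\le e^{d^2t/4r^2}g_{s+t}$. This proves the first bound for $t\le1$. For $t>1$, use that $P_{t-1}$ contracts the supremum norm. The second bound follows from $\Delta|\cdot-z|^2\le2d+4d/r$. □

Consider the resolvent

$$\mathcal R=(I-\Delta/L^2)^{-1}=\int_0^\infty L^2e^{-L^2t}P_t\,dt .$$

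It is a positive semidefinite Markov operator. The law $\pi(dz,dz')=\mu(dz)\mathcal R(z,dz')$ is symmetric and has marginals $\mu$. It is the law of the pair in (1).

**Lemma 9** (Three return rates)**.** *For $k\ge L^2$, we have $\mathbb E_\pi|\langle z,z'\rangle|^k\le C\psi_d(L^2/k)$.*

*Proof.* Unit vectors satisfy $|\langle z,z'\rangle|^k\le e^{-k|z'-z|^2/2}+e^{-k|z'+z|^2/2}$. Apply Lemma 8 with $a=\pm z$ and $s=1/(2k)$, and put $v=L^2/k$. After rescaling time,

$$\mathbb E_\pi|\langle z,z'\rangle|^k\le Cv\int_0^\infty e^{-vt}(1+t)^{-d/2}dt+Ck^{-d/2}.$$

The integral is $O(v^{-1/2})$ for $d=1$, $O(\log(e/v))$ for $d=2$, and $O(1)$ for $d\ge3$. Also $k^{-d/2}\le v^{d/2}\le\psi_d(v)$. □

*Proof of Theorem 1.* Write $\psi=\psi_d(L^2/k)$, so that $\psi\ge1/k$. Fix $h\in\mathcal H$. Let $q$ be its orthogonal projection onto $\mathcal P_k$, and let $u=h-q$. Since $\|q\|\le1$, both $h-q$ and $h+q$ lie in $\mathcal U$. We have

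$$\operatorname{err}(q)-\operatorname{err}(h)=-\int(\bar h-\bar q)(\bar h+\bar q)\,d\nu+2\int y\bar u\,d\nu . \tag{3}$$

Let $\lambda_1$ be the law of $(Z,Z)$ for $Z\sim\nu$. It satisfies Lemma 7 with $N_0=N/\kappa$. Since $\|h\|^2-\|q\|^2=\|u\|^2$, the first term of (3) is at most $-\|u\|^2+\zeta_{\lambda_1}$.

For the second term, Cauchy–Schwarz in an eigenbasis of $\Delta$ gives

$$\Big(\int y\bar u\,d\nu\Big)^2\le\int\Big(y^2+\frac{|\nabla y|^2}{L^2}\Big)d\mu\cdot\langle w\bar u,\mathcal R(w\bar u)\rangle_\mu\le2\,\langle w\bar u,\mathcal R(w\bar u)\rangle_\mu . \tag{4}$$

The right side does not involve the labels. This is why they may depend on $W$.

The measure $w(z)w(z')\,d\pi$ has mass $\langle w,\mathcal Rw\rangle_\mu\in[1,\kappa]$. The lower bound holds because $\mathcal R$ is positive semidefinite and fixes constants, and $w$ has mean one. Let $\pi_w$ be its normalization. Then $\pi_w$ is symmetric, $\pi_w\le\kappa^2\pi$, and (4) is at most $2\kappa\,\mathbb E_{\pi_w}\bar u(z)\bar u(z')$.

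Call a pair *degenerate* if $|\langle z,z'\rangle|>1-1/k$. Draw $(z,z')\sim\pi_w$. Set $z''=z$ if the pair is degenerate and $z''=z'$ otherwise. Let $\lambda_2$ be the law of $(z,z'')$. It has three properties.

First, symmetry and $2ab\le a^2+b^2$ give

$$\mathbb E_{\pi_w}\bar u(z)\bar u(z')\le\mathbb E_{\lambda_2}\bar u(z)\bar u(z'').$$

Second, for a nondegenerate pair, the nonzero eigenvalues of $zz^\top+z'z'^\top$ are $1\pm\langle z,z'\rangle\ge1/k$. Hence $\Pi_{z,z''}\preceq k(zz^\top+z'z'^\top)$ for every pair, and Lemma 7 applies to $\lambda_2$ with $N_0=N/(2k\kappa^2)$.

Third, $(1-1/k)^k\ge1/4$ for $k\ge2$. By Lemma 9,

$$\mathbb E_{\lambda_2}|\langle z,z''\rangle|^k\le4\kappa^2\,\mathbb E_\pi|\langle z,z'\rangle|^k\le C\psi .$$

Together with Lemma 6, these facts bound (4) by $C\psi\|u\|^2+C\zeta_{\lambda_2}$. Substitution in (3) yields

$$\operatorname{err}(q)-\operatorname{err}(h)\le-\|u\|^2+C\sqrt\psi\,\|u\|+\zeta\le C\psi+\zeta,\qquad \zeta=\zeta_{\lambda_1}+C\sqrt{\zeta_{\lambda_2}} . \tag{5}$$

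The variable $\zeta$ depends on neither $h$ nor the label law. If $N\ge An^{Ck}p$ with large enough constants, Lemma 7 gives $\mathbb E\zeta\le1/(nk)$. By Markov's inequality, $\zeta\le1/k\le\psi$ with probability at least $1-1/n$. □

## 6 LEARNING WITHOUT COVERING THE MANIFOLD

We use Theorem 1 of Mourtada et al. (2021). For any distribution of $J$ real features and a label in $[-1,1]$, least squares on $m$ examples, with predictions clipped to $[-1,1]$, has expected error at most

$$\inf_{f\text{ linear in the features}}\operatorname{err}(f)+\frac{8J}{m+1}. \tag{6}$$

*Proof of Theorem 2.* Every network with $s$ neurons is an instance of one complete feedforward architecture with $O(s(s+n))$ weights. The pseudo-dimension of a ReLU architecture is at most a constant times its number of weights times its number of neurons (Bartlett et al., 2019). Clipping the output increases neither the pseudo-dimension nor the error. Apply Theorem 1 with $p=O(s^3n)$. Then apply (6) with $J\le An^k$ and $m=\lceil16J/\epsilon\rceil$.

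For the SQ claim, recall that the polynomial in (5) has $\|q\|\le1$. It suffices to estimate all entries of $\mathbb E\,\Phi(X)\Phi(X)^\top$ and $\mathbb E\,Y\Phi(X)$ within $\epsilon/(CJ)$, and to minimize the estimated error over the unit ball. With probability at least $1-1/n$, we have $\int\bar B^4d\nu\le An^{2k+1}$. On this event, discarding inputs with $B>n^{Ck}$ changes each entry by at most half the allowed error. The remaining expectations are rescaled bounded queries. □

*Proof of Corollary 3.* With probability $1-Ce^{-cn}$, the Gaussian restricted isometry property (Baraniuk et al., 2008) gives

$$\tfrac12\sqrt n\,|v|\le|Wv|\le2\sqrt n\,|v|\qquad\text{whenever }|\operatorname{supp}v|\le4b. \tag{7}$$

We transfer reach as in Dewasurendra (n.d.). Chords have at most $2b$ nonzero coordinates. So do tangent vectors, which are limits of rescaled chords. Thus (7) applies to points, chords, tangents, and differences of a chord and a tangent. In particular $W$ embeds $\Gamma$. Federer's formula states that

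$$\operatorname{reach}(\Gamma)=\inf_{z\ne z'}\frac{|z'-z|^2}{2\operatorname{dist}(z'-z,T_z\Gamma)} .$$

Applying $W$ multiplies the numerator by at least $n/4$ and the denominator by at most $2\sqrt n$. Hence $\operatorname{reach}(W\Gamma)\ge r\sqrt n/8$. At a point farthest from the origin, geodesics have curvature at least $1/(2\sqrt n)$, which gives the upper bound.

For a unit vector $a$ and $z\in\Gamma$, we have $\langle a,z\rangle^2\le\sum_{j\in\operatorname{supp}z}a_j^2$. Integration gives $N\ge V/b$. So Theorem 1 applies to networks with $s$ neurons once $V\ge V_0:=s^3n^{Ck}$.

If $V<V_0$, draw $V_0n^{Ck}$ unlabeled inputs. Appendix C shows that some function constant on their Voronoi cells has expected error at most $\operatorname{opt}_s+\epsilon/2$. The learner always draws these inputs, and uses both the monomials and the cell indicators as features. Equation (6) then covers both cases. □

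**The coded curve revisited.** Project the abstract Gray curve of Dewasurendra (n.d.) radially onto the unit sphere. It is $O(1)$-sparse and has length $\Theta(K)$. Pieces with disjoint supports are at distance $\sqrt2$, and all other pairs of pieces fall into finitely many smooth embedded configurations. Federer's formula therefore gives constant reach. With $K=e^{\Theta(n)}$, the coded image of this abstract curve needs exponentially many queries for $1$-smooth labels. Its normalized Gaussian image satisfies Corollary 3.

*Proof of Corollary 4.* Condition on the learner's coins and on the latent training points $Z_1,\dots,Z_m$. These are independent of $W$. As the labels range over $\{\pm1\}^m$, the clipped outputs form a class of at most $2^m$ functions. This class has pseudo-dimension at most $m$. It depends on $W$ only through the restriction to $\operatorname{span}\{Z_1,\dots,Z_m\}$.

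By the last sentence of Lemma 7, inequality (5) holds for this class with $\mathbb E\zeta\le1/(nk)$. Average $\zeta$ over the coins and latent points, and apply Markov's inequality in $W$. □

## 7 CODED TARGETS GIVE A MATCHING SQ BOUND

We need $n^{\Omega(k)}$ nearly orthogonal smooth labels, each having correlation of order $\sqrt{\psi_d(L^2/k)}$ with a small network. Codes now enter through the targets. In this section $\sigma=\mathrm{id}$, $k\ge CL^2$ is an integer, and $\ell=10k$.

### 7.1 A SOFT DECODER

At most $2^{0.47\ell}$ binary words of length $\ell$ have weight less than $k$. A maximal linear code of distance at least $k$ has covering radius less than $k$, so it has at least $2^{0.53\ell}$ words. View such a code as a multiplicative subgroup $\mathcal C\subset\{\pm1\}^\ell$.

By counting, some character $\chi$ of $\mathcal C$ is not a product of fewer than $k$ coordinates. It follows that

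$$\text{for every }I\subset[\ell]\text{ with }|I|<k,\text{ some }g\in\mathcal C\text{ has }g_I=\mathbf 1\text{ and }\chi(g)=-1. \tag{8}$$

Otherwise $\chi$ would factor through the projection onto $I$ and extend to a character of $\{\pm1\}^I$. Define

$$F(x)=\frac{\sum_{g\in\mathcal C}\chi(g)e^{20\langle g,x\rangle}}{\sum_{g\in\mathcal C}e^{20\langle g,x\rangle}},\qquad x\in\mathbb R^\ell .$$

**Lemma 10** (Soft decoder)**.** *The function $F$ takes values in $[-1,1]$, is $20\sqrt\ell$-Lipschitz, and satisfies $F(g\odot x)=\chi(g)F(x)$ for $g\in\mathcal C$. Moreover, $S_\rho(F,F)\ge0$ for $\rho\ge0$, and $S_\rho(F,F)\ge1/4$ for $\rho\ge1-c/k$.*

*Proof.* Given $x$, draw $g,g'$ independently with probabilities proportional to $e^{20\langle g,x\rangle}$. Then $F=\mathbb E\chi(g)$ and $\nabla F=20\operatorname{Cov}(\chi(g),g)$. This gives the first two claims. Reindexing the sums gives the third.

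Let $m(x)=\mathbb E[g\mid x]$. The distance of the code gives

$$\operatorname{div}m=10\,\mathbb E\big[|g-g'|^2\mid x\big]\ge40k\Pr(g\ne g'\mid x).$$

Gaussian integration by parts, as in overlap identities for spin glasses, gives $\mathbb E\operatorname{div}m(G)=\mathbb E\langle G,m(G)\rangle\le\ell$. Hence $\Pr(g\ne g')\le1/4$, and $\|F\|^2=\mathbb E\chi(g)\chi(g')\ge1/2$.

For $\rho\ge0$, Mehler's formula shows that $S_\rho(F,F)$ is nonnegative and at least $\|F\|^2-(1-\rho)\mathbb E|\nabla F|^2$. □

Reserve the coordinates $T_0=\{1,\dots,d+1\}$. For $a\in\mathbb Z^{d+1}$ and $v\in\mathbb R^{d+1}$, let

$$\varphi_a(v)=\big(1-2\|\sqrt k\,v-a\|_\infty\big)_+ .$$

At most one of these tents is nonzero at any point. Let $\xi_a$ be independent uniform signs. For each $\ell$-set $T\subset[n]\setminus T_0$, put

$$h_T(x)=F(x_T)\sum_a\xi_a\varphi_a(x_{T_0}).$$

This function is bounded by one and is $C\sqrt k$-Lipschitz. The random signs keep its local averages from cancelling more than a sum of independent terms would.

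**Lemma 11** (Local averages)**.** *There is a constant $t_0\in(0,1]$ such that, for $k\ge C$, $1/k\le t\le t_0$, and every $z\in\Gamma$,*

$$\mathbb E_{W,\xi}\,|P_t\bar h_T(z)|\ge c\,(kt)^{-d/4}.$$

The proof is in Appendix D.

### 7.2 SMOOTH LABELS AND THE QUERY BOUND

From now on inner products are in $L^2(\mu)$, and $\operatorname{clip}$ truncates to $[-1,1]$. Define

$$y_{T,t}=P_t\operatorname{clip}\big(k^dP_t\bar h_T\big).$$

Then $|y_{T,t}|\le1$ and $\|\Delta y_{T,t}\|_\mu\le1/t$. The operator $P_t$ is self-adjoint, and $v\operatorname{clip}(k^dv)\ge|v|-k^{-d}$. So Lemma 11 gives

$$\mathbb E_{W,\xi}\langle y_{T,t},\bar h_T\rangle\ge c\,(kt)^{-d/4}. \tag{9}$$

Choose a set $\mathcal S$ of scales as follows.

- For $d=1$, let $\mathcal S=\{t_0/L^2\}$.
- For $d=2$, let $\mathcal S$ consist of all $4^{-j}t_0/L^2\ge1/k$ with $j\ge0$. Then $|\mathcal S|\ge c\log(ek/L^2)$.
- For $d\ge3$, let $\mathcal S=\{1/k\}$.

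Set

$$y_T=\frac{L}{2\sqrt{|\mathcal S|}}\sum_{t\in\mathcal S}\sqrt t\,y_{T,t}.$$

The coefficients sum to at most one, so $|y_T|\le1$. Integration by parts gives $|\langle\nabla y_{T,t},\nabla y_{T,t'}\rangle|\le1/\max(t,t')$. Therefore

$$\int|\nabla y_T|^2d\mu\le\frac{L^2}{4|\mathcal S|}\sum_{i,j=1}^{|\mathcal S|}2^{-|i-j|}\le L^2 .$$

Thus $\pm1$ labels with mean $y_T$ form an $L$-smooth law. Summing (9) in each of the three cases gives

$$\mathbb E\langle y_T,\bar h_T\rangle\ge4\alpha,\qquad \alpha:=c_1\sqrt{\psi_d(L^2/k)}, \tag{10}$$

for a constant $0<c_1\le1/4$. For each choice of signs, the expectation over $W$ is the same for all $T$. Fix signs for which (10) holds with expectation over $W$ alone.

*Proof of Theorem 5.* Let $k$ be the largest integer with $\alpha^2\ge\epsilon$. For $\epsilon\le c$, we have $k\ge CL^2$ and $ck_*\le k\le Ck_*$.

We use the polynomial design of Nisan & Wigderson (1994). Choose a prime $q\in[n/(4\ell),n/(2\ell)]$. For large $n$, the graphs of polynomials of degree less than $k$ on $\ell$ points of $\mathbb F_q$ give a family $\mathcal T$ of $\ell$-subsets of $[n]\setminus T_0$. Distinct members share fewer than $k$ elements, and $(n/4\ell)^k\le|\mathcal T|\le n^k$.

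*Near orthogonality.* Let $T\ne T'$. Apply (8) to the positions of $T\cap T'$ in $T$, and multiply the rows of $W$ indexed by $T$ by the resulting signs. This preserves the law of $W$, negates $y_T$, and fixes $y_{T'}$. Hence $\mathbb E_W\langle y_T,y_{T'}\rangle=0$.

By the definition of effective rank, $\int|(W-W')z|^2d\mu\le\|W-W'\|_F^2/N$. So $\langle y_T,y_{T'}\rangle$ and $\langle y_T,\bar h_T\rangle$ are $Ck^{d+1/2}N^{-1/2}$-Lipschitz functions of $W$. Since $N\ge n^{3k}$, Gaussian concentration and a union bound show that, with probability $1-o(1)$,

$$|\langle y_T,y_{T'}\rangle|\le n^{-k},\qquad\langle y_T,\bar h_T\rangle\ge3\alpha\qquad\text{for all }T\ne T'\text{ in }\mathcal T.$$

The Gram matrix of the $y_T$ then has norm at most two. Consequently,

$$\sum_{T\in\mathcal T}\langle f,y_T\rangle^2\le2\qquad\text{for every }f:\Gamma\to[-1,1]. \tag{11}$$

*A network competitor.* The $C\sqrt k$-Lipschitz functions from $\mathbb R^{\ell+d+1}$ to $[-1,1]$ form a totally bounded subset of Gaussian $L^2$. One-hidden-layer ReLU networks are dense in that space (Hornik, 1991, applied to a bounded difference of two ReLUs). Hence there is $s_0$, depending only on $d,k,\alpha$, and networks $f_T$ of width $s_0$ with $\|f_T-h_T\|^2\le\alpha^2/400$.

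This quantity is the mean of $\|\bar f_T-\bar h_T\|_\mu^2$ over $W$. By two applications of Markov's inequality, with probability at least $0.995$ the set

$$\mathcal T'=\{T\in\mathcal T:\|\bar f_T-\bar h_T\|_\mu\le\alpha\}$$

contains at least half of $\mathcal T$. For $T\in\mathcal T'$ and labels with mean $y_T$,

$$\operatorname{err}(\alpha f_T)\le1-4\alpha^2+\alpha^2(1+\alpha)^2\le1-2\epsilon .$$

Clip the learner's output $f$. Since $\operatorname{err}(f)\ge1-2\langle\bar f,y_T\rangle$, its guarantee implies $\mathbb E\langle\bar f,y_T\rangle\ge\epsilon/2$.

*The oracle.* We finish with the standard argument of Blum et al. (1994) and Szörényi (2009). On binary labels, a query has the form $\phi_0(Z)+Y\phi_1(Z)$ with $|\phi_1|\le1$. Let the oracle answer $\int\phi_0\,d\mu$ whenever this is within tolerance. By (11), each query makes this answer invalid for at most $2/\tau^2$ targets.

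Fix the coins of a learner that makes at most $Q$ queries. All but $2Q/\tau^2$ targets give the same transcript and the same output. Averaging over $T\in\mathcal T'$ and the coins, and using (11) for this common output, gives

$$\frac\epsilon2\le\frac{2Q}{\tau^2|\mathcal T'|}+\sqrt{\frac2{|\mathcal T'|}} .$$

For large $n$, it follows that $Q\ge\epsilon\tau^2|\mathcal T'|/8\ge\tau^2n^{k/2}$. □

## 8 DISCUSSION AND LIMITATIONS

Dimension, reach, volume, and label smoothness do not determine the cost of learning. One abstract curve has a coded embedding that is exponentially hard and a Gaussian embedding that is polynomially easy at fixed accuracy. In the Gaussian case large volume helps, because it keeps a small network from adapting to the embedding.

Theorem 1 is also a lower bound for networks. For smooth labels on these manifolds, no fixed architecture improves noticeably on low-degree polynomials until its pseudo-dimension is within a polynomial factor of the effective rank. A larger gain in accuracy requires structure that a Gaussian embedding lacks.

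The results have several restrictions. The running time is polynomial only for fixed $L$ and $\epsilon$, which Theorem 5 shows is unavoidable for SQ algorithms. That lower bound uses noisy binary labels and does not cover other algorithms. The abstract manifold lies on a sphere, and constants depend on its dimension and reach. We prove critical reach for the linear embedding, whose image lies in a ball of radius $2\sqrt n$. A $[0,1]$-valued activation places the data in the cube and keeps Theorems 1 and 2, but we do not bound the reach of that image. Finally, the embedding is fully random. We prove nothing about small perturbations of a worst-case embedding.

### Reproducibility statement

The results are theoretical. Sections 4–7 and Appendices A–D contain all proofs, apart from the published results cited where they are used.

## REFERENCES

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

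R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

M. Belkin and P. Niyogi. Semi-supervised learning on Riemannian manifolds. *Machine Learning*, 56, 2004.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

S. Buchanan, D. Gilboa, and J. Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021.

G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.

S. Dasgupta, D. Hsu, and N. Verma. A concentration theorem for projections. *UAI*, 2006.

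P. Dewasurendra. Coded manifolds preserve neural hardness at critical reach. Manuscript, n.d.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.

I. Diakonikolas and D. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.

I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

L. Dümbgen and P. Zerial. On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417, 2011.

H. Federer. Curvature measures. *Transactions of the AMS*, 93, 1959.

S. Goldt, M. Mézard, F. Krzakala, and L. Zdeborová. Modeling the influence of data structure on learning in neural networks: The hidden manifold model. *Physical Review X*, 10, 2020.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 1991.

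G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. *Journal of Differential Geometry*, 31, 1990.

B. Kiani, J. Wang, and M. Weber. Hardness of learning neural networks under the manifold hypothesis. *NeurIPS*, 2024.

A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

S. Lahiri, P. Gao, and S. Ganguli. Random projections of random manifolds. arXiv:1607.04331, 2016.

J. Lange, C. Marcussen, and A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40, 1993.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

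N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49, 1994.

P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39, 2008.

L. Pesenti, L. Slot, and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

B. Szörényi. Characterizing statistical query learning: Simplified notions and proofs. *ALT*, 2009.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A GENERAL ACTIVATIONS

We prove Lemma 6. Work in Gaussian $L^2$ and identify $u$ with $u\circ\sigma$. For one standard Gaussian $g$, let $E$ be conditional expectation given $\sigma(g)$. Let $E_D$ be the orthogonal projection onto polynomials of degree at most $D$ in $\sigma(g)$. The law of $\sigma(g)$ has exponential moments, so polynomials are dense in its $L^2$ space. Hence $E_D\to E$ strongly. Both operators fix constants and preserve mean zero.

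Let $v$ be a polynomial of degree at most $k$ in $G$. Group its Hermite terms by their set of variables, and write $v=\sum_{|I|\le k}v_I$. The functions $(E^{\otimes n}-E_D^{\otimes n})v_I$ are orthogonal for distinct $I$, because each depends only on the coordinates in $I$ and has mean zero in each of them.

Up to relabeling coordinates, every $v_I$ lies in the space of polynomials of degree at most $k$ in $k$ variables. Strong convergence is uniform on the unit ball of this finite-dimensional space. So there is $D=D(\sigma,k)$, independent of $n$, such that

$$\|(E^{\otimes n}-E_D^{\otimes n})v\|\le k^{-1/2}\|v\|$$

for all such $v$. Now $u$ is a function of $\sigma(G)$, and $E_D^{\otimes n}v\in\mathcal P_k$. If $u\perp\mathcal P_k$, then

$$\langle u,v\rangle=\langle u,(E^{\otimes n}-E_D^{\otimes n})v\rangle\le k^{-1/2}\|u\|\|v\| .$$

The Hermite components of $u$ of degree at most $k$ thus have total squared norm at most $\|u\|^2/k$. Mehler's formula gives the second part of the lemma.

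There are at most $(1+nD)^k$ spanning monomials. Products of at most $k$ univariate orthonormal polynomials, in distinct coordinates $\sigma(G_i)$, form an orthonormal basis. Their fourth moments are bounded in terms of $\sigma$ and $k$. Cauchy–Schwarz gives the first part.

## B PAIR TRANSFER

We prove Lemma 7. Let $E_0$ be the subspace in its last sentence, or $\{0\}$ if $\mathcal H$ is fixed. Put $m=\lceil p(N_0/p)^{1/3}\rceil\ge p$. Draw pairs $(z_i,z_i')$, $i\le m$, independently from $\lambda$ and independently of $W$. Let $\omega_i=(Wz_i,Wz_i')$.

**Coupling.** Let $E_i$ be the span of $E_0$ and the first $i$ pairs. Let the columns of $U_i$ be an orthonormal basis of $\operatorname{span}\{z_i,z_i'\}$. Put $a_i=\|\Pi_{E_{i-1}}U_i\|_F^2$. The $i$th pair is independent of $E_{i-1}$, which has dimension at most $3m$. Therefore

$$\mathbb Ea_i=\mathbb E\operatorname{tr}\big(\Pi_{E_{i-1}}\mathbb E_\lambda\Pi_{z,z'}\big)\le3m/N_0 .$$

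Condition on all pairs. The mutual information between $WU_i$ and $W|_{E_{i-1}}$ is

$$-\frac n2\log\det\big(I-U_i^\top\Pi_{E_{i-1}}U_i\big),$$

which is at most $na_i$ when $a_i\le1/2$. By Pinsker's inequality, the law of $WU_i$ given $W|_{E_{i-1}}$ has expected total variation distance at most $\sqrt{na_i}$ from the standard Gaussian law. This bound is trivial when $a_i>1/2$, since $n\ge2$.

Apply maximal couplings successively, as in Marton (1986). At step $i$, use the pairs, $W|_{E_i}$, and fresh randomness to produce $\widetilde\omega_i$. Given the pairs, $W|_{E_{i-1}}$, and the earlier steps, it is distributed as the image of $(z_i,z_i')$ under a new Gaussian matrix. The $\widetilde\omega_i$ are then independent, identically distributed, and independent of $W|_{E_0}$. Moreover,

$$\Pr(\omega_i\ne\widetilde\omega_i)\le\sqrt{3nm/N_0}. \tag{12}$$

**Uniform convergence.** Let $J\le An^k$ be the dimension of $\mathcal P_k$. We suppress $\sigma$ from the notation. The tests $f\otimes f'$, with $f,f'\in\mathcal U$, have envelope $B\otimes B$. At either $\omega_i$ or $\widetilde\omega_i$, its unconditional second moment is at most $\mathbb EB^4\le An^{2k}$.

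Fix a finitely supported probability measure $P$ on pairs and $0<\delta<1$. We have

$$|f\otimes f'-g\otimes g'|\le|f-g|\otimes B+B\otimes|f'-g'| .$$

Under any probability measure, $\mathcal H$ has an $L^2$ cover of radius $\delta$ and size $(C/\delta)^{Cp}$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). Use this for each marginal of $P$, reweighted by $B^2$ in the other variable. Also cover the unit ball of $\mathcal P_k$ by $(3/\delta)^J$ balls of radius $\delta$, and note that $|q|\le\|q\|B$ pointwise. This covers the tests in $L^2(P)$, at radius $4\delta\|B\otimes B\|_{L^2(P)}$, by $(C/\delta)^{C(p+J)}$ functions.

For a class with these covering numbers, the expected uniform deviation of an $m$-sample mean is at most $C\sqrt{(p+J)/m}$ times the $L^2$ norm of the envelope (van der Vaart & Wellner, 1996, Theorem 2.14.1).

Apply this bound twice. Given $W$, the $\omega_i$ are independent, and the test $f\otimes f'$ has mean $\mathbb E_\lambda\bar f(z)\bar f'(z')$. Given $W|_{E_0}$, the $\widetilde\omega_i$ are independent, and the test has mean $\mathbb E_\lambda S_{\langle z,z'\rangle}(f,f')$. In both cases the class is fixed by the conditioning.

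By (12) and Cauchy–Schwarz, the expected uniform difference between the two sample means is at most $An^k(nm/N_0)^{1/4}$. Altogether,

$$\mathbb E\zeta_\lambda\le An^k\Big(\sqrt{\frac{p+J}m}+\Big(\frac{nm}{N_0}\Big)^{1/4}\Big)\le An^{2k}\Big(\frac p{N_0}\Big)^{1/6}.$$

## C THE SMALL-VOLUME CASE

We complete the proof of Corollary 3. This case adapts the interpolation argument of Kiani et al. (2024). Assume (7) and $V<V_0$.

Let $\eta>0$ be a small constant, $t=\eta\epsilon/L^2$, and $\widetilde y=P_ty$. Since $(1-e^{-v})^2\le v$ for $v\ge0$, the spectral theorem gives

$$\int(y-\widetilde y)^2d\nu\le\kappa tL^2=\kappa\eta\epsilon .$$

The Gauss equation bounds the Ricci curvature of $\Gamma$ below by $-C$. Under this bound, the reverse local Poincaré inequality gives $|\nabla P_ty|\le C\|y\|_\infty/\sqrt t$ for $t\le1$ (Bakry et al., 2014, Theorem 4.7.2).

Put $\delta=\eta\epsilon/L$. By (2), $\Gamma$ has a partition into at most $CV_0\delta^{-d}$ sets of diameter at most $\delta$. Draw $m_0$ unlabeled inputs. Since $v(1-v)^{m_0}\le1/m_0$ on $[0,1]$, a test point lies in a set containing no sample with probability at most $CV_0\delta^{-d}/m_0$. This is at most $\eta\epsilon$ for $m_0=V_0n^{Ck}$.

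Otherwise, (7) shows that the sample nearest to the test point in $\mathbb R^n$ is within $4\delta$ of it in $\mathbb R^K$. Their geodesic distance is at most $8\delta$, so their values of $\widetilde y$ differ by at most $C\delta/\sqrt t=C\sqrt{\eta\epsilon}$.

Assign to each Voronoi cell the value of $\widetilde y$ at its sample. The resulting function has expected squared distance at most $C\eta\epsilon\le\epsilon/2$ from $y$ in $L^2(\nu)$. Every predictor has error at least $\mathbb E(y(Z)-Y)^2$, so this function has expected error at most $\operatorname{opt}_s+\epsilon/2$.

## D LOCAL AVERAGES

We prove Lemma 11. Put $\theta=(kt)^{-d/2}$, and draw $Z',Z''$ independently from $P_t(z,\cdot)$. Let $W_0$ and $W_T$ be the blocks of rows indexed by $T_0$ and $T$. They are independent. Define

$$\Theta(z',z'')=\sum_a\varphi_a(W_0z')\varphi_a(W_0z'')\in[0,1].$$

Call a pair *close* if $|z'-z''|\le c_0/\sqrt k$, where $c_0$ is a small constant.

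**Close pairs.** The tents are $2\sqrt k$-Lipschitz, so

$$\Theta(z',z'')\ge\sum_a\varphi_a(W_0z')^2-2\sqrt k\,|W_0(z'-z'')| .$$

The density of $\sqrt k\,W_0z'$ modulo $\mathbb Z^{d+1}$ is bounded below, uniformly in $k\ge1$. Hence, for small $c_0$, every close pair satisfies $\mathbb E_{W_0}\Theta\ge c_2$ for a constant $c_2>0$. By Lemma 10, we may also assume that $S_{\langle z',z''\rangle}(F,F)\ge1/4$ on close pairs.

Let $\theta'$ be the probability that $(Z',Z'')$ is close. By Lemma 8, $|Z'-z|\le C\sqrt t$ with probability at least $1/2$. If $t_0$ is small, (2) partitions this part of $\Gamma$ into at most $C/\theta$ sets of diameter at most $c_0/\sqrt k$. Cauchy–Schwarz gives $\theta'\ge c\theta$.

**All pairs.** If $\Theta>0$, then $\|W_0(z'-z'')\|_\infty\le k^{-1/2}$. Hence

$$\mathbb E_{W_0}\Theta(z',z'')\le\min\big\{1,(\sqrt k\,|z'-z''|)^{-d-1}\big\}. \tag{13}$$

Lemma 8 gives $\Pr(|Z'-Z''|\le2^j/\sqrt k)\le C2^{jd}\theta$ for $j\ge0$. Summing (13) over dyadic shells shows that

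$$\Sigma_0:=\mathbb E_{Z',Z''}\Theta(Z',Z'')$$

has mean at most $C\theta$. Choose $C_1$ so that the event $\mathcal G=\{\Sigma_0\le C_1\theta\}$ has probability at least $1-c_2/2$. This event depends only on $W_0$.

**The signed sum.** Write $P_t\bar h_T(z)=\sum_a\xi_av_a$, where $v_a=\mathbb E_{Z'}F(W_TZ')\varphi_a(W_0Z')$. Then

$$\Sigma:=\sum_av_a^2=\mathbb E_{Z',Z''}\big[\Theta(Z',Z'')F(W_TZ')F(W_TZ'')\big]\le\Sigma_0 .$$

Averaging over $W_T$ replaces the product of the two values of $F$ by $S_{\langle Z',Z''\rangle}(F,F)$. This factor is at least $1/4$ on close pairs and is nonnegative whenever $\langle Z',Z''\rangle\ge0$. On the remaining pairs it is at least $-1$, and their distance exceeds one, so (13) bounds their contribution. Consequently,

$$\mathbb E_W[\Sigma\,\mathbf 1_{\mathcal G}]\ge\frac{c_2\theta'}8-k^{-(d+1)/2}\ge c\theta .$$

The last step uses $\theta\ge k^{-d/2}$ and $k\ge C$. Finally, Khintchine's inequality and the bound $\Sigma\le C_1\theta$ on $\mathcal G$ give

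$$\mathbb E_{W,\xi}|P_t\bar h_T(z)|\ge c\,\mathbb E_W\sqrt\Sigma\ge c\,\frac{\mathbb E_W[\Sigma\,\mathbf 1_{\mathcal G}]}{\sqrt{C_1\theta}}\ge c\sqrt\theta .$$

This proves Lemma 11. □
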